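# Path Length of Mann-Type Algorithms for a System of Nonlinear Variational Inequalities in Finite-Dimensional Banach Spaces

Claude

*Autonomous unpublished manuscript*

In this paper, we ask how far the implicit and explicit Mann-type algorithms for a general system of nonlinear variational inequalities (in short, GSNVI) travel on the way to their limit. We work in a finite-dimensional, strictly convex, 2-uniformly smooth space. Suppose that the space has no 1-complemented plane and that the solution set is nonempty and bounded. We prove that the implicit iterates have finite length along geometrically decreasing parameters. Moreover, both algorithms have finite $r$-variation for every $r>1$, for monotone parameters in the implicit case and for constant weights with steps of order $n^{-a}$, $0<a<1$, in the explicit case. In every space that has a 1-complemented plane, we construct a problem for which both have infinite $r$-variation for every $r<2$. The main tool is a Hölder error bound which comes from the geometry of the space and needs no regularity of the mapping beyond nonexpansiveness.

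## 1 Introduction and Formulation

Throughout, $X$ is a **finite-dimensional**, strictly convex, 2-uniformly smooth real Banach space with normalized duality mapping $j$. Thus, for some $\kappa>0$,
$$\|x+y\|^2\le \|x\|^2+2\langle y,jx\rangle+2\kappa^2\|y\|^2,\qquad \forall x,y\in X. \tag{1.1}$$
Let $C\subseteq X$ be a closed convex set with a sunny nonexpansive retraction $\Pi_C:X\to C$. Given $B_1,B_2:C\to X$ and $\lambda,\mu>0$, GSNVI asks for $(x^*,y^*)\in C\times C$ such that
$$\begin{cases}\langle \lambda B_1y^*+x^*-y^*,\,j(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle \mu B_2x^*+y^*-x^*,\,j(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases} \tag{1.2}$$

This system was studied by Yao et al. [15] and by Ceng, Gupta and Ansari [6], whose hypotheses we adopt. A mapping $B$ is $\alpha$-inverse-strongly accretive if $\langle Bx-By,j(x-y)\rangle\ge\alpha\|Bx-By\|^2$. We assume that $B_1$ and $B_2$ have this property with constants $\alpha$ and $\beta$, and that $\lambda<\alpha/\kappa^2$ and $\mu<\beta/\kappa^2$. Then
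$$G=\Pi_C(I-\lambda B_1)\Pi_C(I-\mu B_2):C\to C$$
is nonexpansive. Its fixed point set $\Omega$ consists of the first components of the solutions of (1.2), and we assume $\Omega\neq\emptyset$.

A solution is selected by a $\delta$-strongly accretive and $\zeta$-strictly pseudo-contractive mapping $A:C\to X$, that is,
$$\delta\|x-y\|^2\le\langle Ax-Ay,j(x-y)\rangle\le\|x-y\|^2-\zeta\|(I-A)x-(I-A)y\|^2,$$
where $\delta,\zeta\in(0,1)$ and $\delta+\zeta>1$. We call data satisfying all these hypotheses an *admissible problem*. The two algorithms of [6] converge to the unique point $\bar x$ with
$$\bar x\in\Omega,\qquad \langle A\bar x,j(\bar x-q)\rangle\le0,\quad\forall q\in\Omega. \tag{1.3}$$

Convergence does not say how much the iterates wander. For $r\ge1$, the *$r$-variation* of a net or sequence $\{z_i\}$ is the supremum of $\sum_k\|z_{i_{k+1}}-z_{i_k}\|^r$ over all finite monotone lists of indices. For $r=1$ it is the *length*. We ask:

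> In which spaces do these algorithms have finite length, or nearly finite length, whatever the operators are?

Finite length of a regularization path is used as a hypothesis by Attouch and Cominetti [1]. In Hilbert space, Halpern's argument [8] gives finite 2-variation for the classical implicit path. The length can be infinite even in the Euclidean plane, as Torralba [14] showed; Bolte and Pauwels [3] gave smooth examples. In particular, the finite-length theorem for self-contracted curves [13] does not cover these paths. In Banach spaces, Kohlenbach and Sipoş [9] obtained rates of metastability. Hölder error bounds and rates of convergence are known under assumptions on the operators, such as semialgebraicity [4].

Our purpose is to show that the geometry of $X$ can replace such assumptions. A subspace is *1-complemented* if it is the range of a linear projection of norm at most one, and a *plane* is a two-dimensional subspace. For bounded $\Omega$ and the parameters specified in Section 3, we prove the following dichotomy.

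- If $X$ has no 1-complemented plane, the implicit iterates have finite length along geometric parameters, and both algorithms have finite $r$-variation for all $r>1$.
- If $X$ has one, some problem gives both algorithms infinite $r$-variation for all $r<2$.

The second case includes $\ell_p^d$ for $d\ge2$. The first includes almost every subspace of $\ell_p^N$ of dimension $3\le d\le N/5$, when $p>2$ is not an even integer.

The closest result in spirit is due to Lemmens and van Gaans [10]. They proved that bounded nonexpansive orbits converge to periodic orbits when there is no 1-complemented *Euclidean* plane. For the present question, every 1-complemented plane matters.

## 2 Some Basic Results

The letter $K$ denotes constants that may change from line to line. They may depend on the data, but not on the running parameters.

Put $L=2\kappa^2$. By (1.1), the convex function $\frac12\|\cdot\|^2$ is $L$-smooth. The standard inequalities for such functions show that $j$ is $L$-Lipschitz and that
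$$\frac1{2L}\|jx-jy\|^2\le 1-\langle x,jy\rangle\le\frac L2\|x-y\|^2\qquad\text{if }\|x\|=\|y\|=1. \tag{2.1}$$

For a nonexpansive $T:X\to X$, write
$$Z_T(\varepsilon)=\{x\in X:\|x-Tx\|\le\varepsilon\},\qquad J_\tau=(I+\tau(I-T))^{-1}.$$
The resolvent $J_\tau$ is a nonexpansive self-mapping of $X$, and $J_\tau x$ is continuous in $\tau\ge0$. For $\tau>0$,
$$\|J_\tau x-TJ_\tau x\|=\frac{\|x-J_\tau x\|}{\tau}\le\|x-Tx\|. \tag{2.2}$$
If $Tq=q$, then $J_\tau q=q$, and so $\|x-J_\tau x\|\le2\|x-q\|$.

The ingredients of our first proposition are classical; see Bruck [5] and Gruber [7]. We give a proof of the form we need.

**Proposition 2.1.** *Let $F\ne\emptyset$ be the fixed point set of a nonexpansive self-mapping of $X$, and let $Y_0=\{y:F+\mathbb Ry=F\}$. There are 1-complemented subspaces*
$$Y_0\subset Y_1\subset\dots\subset Y_m=\operatorname{span}(F-F),\qquad m\ge0,$$
*each a hyperplane of the next.*

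**Proof.** Let $\mathcal F$ be the class of all such sets $F$. Its members are closed and, by strict convexity, convex. Each is the range of a nonexpansive retraction, namely a locally uniform limit of resolvents $J_{\tau_n}$ with $\tau_n\to\infty$.

The class is stable under translations and under $F\mapsto-F$. It is stable under nonempty finite intersections, since by strict convexity the average of the mappings has exactly their common fixed points. It is also stable under passage to tangent cones. Indeed, if $0\in F$ and $R$ is a nonexpansive retraction onto $F$, then any cluster point of the mappings $x\mapsto nR(x/n)$ is a nonexpansive retraction onto $\overline{\bigcup_n nF}$.

Every linear subspace $H\in\mathcal F$ is 1-complemented. To see this, let $R$ be a nonexpansive retraction onto $H$, and let $h\in H$. Letting $s\to\pm\infty$ in $\|Rx-sh\|\le\|x-sh\|$ gives $\langle x-Rx,jh\rangle=0$. Thus $x-Rx$ lies in $\bigcap_{h\in H}\ker jh$, which meets $H$ only at $0$. Hence $R$ is a linear projection.

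Now put $Y=\operatorname{span}(F-F)$. The tangent cone at a relative interior point of $F$ is $Y$, so $Y\in\mathcal F$. At a relative boundary point with a unique supporting hyperplane in the affine hull, the tangent cone is a half-space $S$ of $Y$. So the hyperplane $S\cap(-S)$ of $Y$ belongs to $\mathcal F$.

Within its affine hull, a closed convex set is the intersection of its supporting half-spaces at such points [12, Theorem 18.8]. Therefore $Y_0$ is the intersection in $Y$ of these hyperplanes. Intersecting them one at a time gives the chain. $\square$

Call $(p_0,p_1,p_2)$ a *$\rho$-triangle* if $\|p_1-p_0\|\le\rho$, $\|p_2-p_0\|\le\rho$, and
$$\|s_1(p_1-p_0)+s_2(p_2-p_0)\|\ge\frac{\rho}{20}\max\{|s_1|,|s_2|\},\qquad\forall s_1,s_2\in\mathbb R.$$
The next lemma is a doubling property of the kind used in unique continuation.

**Lemma 2.1.** *Suppose that $X$ has no 1-complemented plane. There is $\eta\in(0,\frac12]$, depending only on $X$, with the following property. If $T:X\to X$ is nonexpansive, $\varepsilon,\rho>0$, and $Z_T(\eta\varepsilon)$ contains a $\rho$-triangle, then $Z_T(\varepsilon)$ contains a $2\rho$-triangle.*

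**Proof.** Otherwise there are counterexamples $T_n,\varepsilon_n,\rho_n$ for $\eta=n^{-2}$. After conjugating by a translation and a dilation, we may assume that $\rho_n=1$ and that the first vertex is $0$.

Let $S_n$ be the resolvent of $T_n$ with $\tau=n/\varepsilon_n$. By (2.2), it moves each vertex by at most $1/n$. Along a subsequence, the triangles converge to a 1-triangle, and $S_n$ converges locally uniformly to a nonexpansive mapping $S$ fixing its vertices.

Apply Proposition 2.1 to the fixed point set of $S$. The last subspace in the chain has dimension at least two, and none has dimension exactly two. Hence $\dim Y_0\ge3$. Take an Auerbach basis $e_1,e_2$ of a plane in $Y_0$, so that $\|e_i\|=1$ and $\|s_1e_1+s_2e_2\|\ge\max\{|s_1|,|s_2|\}$. Put $e_0=0$.

Since $S$ fixes each $e_i$, we have $S_ne_i\to e_i$. For large $n$, these three points form a 2-triangle. By (2.2), their residuals under $T_n$ are $\varepsilon_n\|e_i-S_ne_i\|/n\le\varepsilon_n$. This is a contradiction. $\square$

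Define $\sigma\in(0,\frac12]$ by $\eta^{2\sigma}=\frac12$. We now show that the approximate fixed points are isometric to a subset of the real line, up to a Hölder error.

**Proposition 2.2.** *Suppose that $X$ has no 1-complemented plane. Let $T:X\to X$ be nonexpansive with a nonempty bounded fixed point set, and let $D$ be a closed ball. There is $K$ such that, for every $\varepsilon>0$, some functional $f=jw$ with $\|w\|=1$ satisfies*
$$\|y-y'\|\le|f(y-y')|+K\varepsilon^{\sigma},\qquad\forall y,y'\in D\cap Z_T(\varepsilon). \tag{2.3}$$

**Proof.** Choose an open ball containing all fixed points. Let $\varepsilon_0>0$ be smaller than the minimum of $\|x-Tx\|$ on its boundary. For $x\in Z_T(\varepsilon_0)$, the bounded curve $\tau\mapsto J_\tau x$ stays in $Z_T(\varepsilon_0)$ and clusters at fixed points. It cannot cross the boundary, so $x$ lies in the ball. Thus $Z_T(\varepsilon_0)$ is bounded.

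If $Z_T(\eta^k\varepsilon_0)$ contains a $\rho$-triangle, Lemma 2.1 gives $2^k\rho\le20\operatorname{diam}Z_T(\varepsilon_0)$. Consequently, for $0<s\le\varepsilon_0$,
$$Z_T(s)\text{ contains a $\rho$-triangle}\quad\Longrightarrow\quad\rho\le Ks^{2\sigma}. \tag{2.4}$$

It suffices to prove (2.3) for small $\varepsilon$. We may assume that the compact set $Z=D\cap Z_T(\varepsilon)$ has diameter $\ell>0$, attained at $x,z\in Z$. Put
$$w=\frac{z-x}{\ell},\qquad f=jw,\qquad h=\sqrt\varepsilon,\qquad\phi(s)=J_{1/h}(x+sw)\quad(0\le s\le\ell).$$
The curve $\phi$ is 1-Lipschitz. By (2.2) and the estimate following it, both $Z$ and the range of $\phi$ lie in $Z_T(Kh)$, and the endpoints of $\phi$ are within $h$ of $x$ and $z$. Hence $\|\phi(s)-x\|\le s+h$ and $\|z-\phi(s)\|\le\ell-s+h$. It follows that
$$|f(\phi(s)-x)-s|\le h. \tag{2.5}$$

Fix $y\in Z$ and put $s=f(y-x)$. Since $f(y-x)\le\ell$ and $f(z-y)\le\ell$, we have $s\in[0,\ell]$. Let $\rho=\|y-\phi(s)\|$, and note that $\rho\le2\ell+h$.

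Suppose that $\rho>100h$. Then there is $s'\in[0,\ell]$ with $|s'-s|=\rho/5$. Set
$$u=\frac{y-\phi(s)}{\rho},\qquad v=\frac{5(\phi(s')-\phi(s))}{\rho}.$$
We have $\|u\|=1$ and $\|v\|\le1$. By (2.5), $|f(u)|\le0.01$ and $|f(v)|\ge0.9$. Therefore
$$\|s_1u+s_2v\|\ge\max\{|s_1|-|s_2|,\ 0.9|s_2|-0.01|s_1|\}\ge\tfrac14\max\{|s_1|,|s_2|\}.$$
So $(\phi(s),y,\phi(s'))$ is a $\rho$-triangle in $Z_T(Kh)$, and (2.4) gives $\rho\le K\varepsilon^\sigma$. The same bound holds if $\rho\le100h$.

Thus every $y\in Z$ is within $K\varepsilon^\sigma$ of $\phi(f(y-x))$. Since $\phi$ is 1-Lipschitz, (2.3) follows. $\square$

The same method gives a full error bound near certain fixed point sets. Here $X$ may have 1-complemented planes.

**Proposition 2.3.** *Let $T:X\to X$ be nonexpansive, let $\bar x$ be a relative interior point of its fixed point set $F$, and put $Y=\operatorname{span}(F-F)$. Suppose that $Y$ is not a hyperplane of any 1-complemented subspace. There is $\sigma_Y\in(0,1]$, depending only on $X$ and $Y$, such that*
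$$\operatorname{dist}(x,F)\le K\|x-Tx\|^{\sigma_Y}\qquad\text{for all $x$ near $\bar x$}.$$

**Proof.** We may assume that $\bar x=0$ and $Y\ne X$. We claim that some $\eta_Y\in(0,\frac12]$ has the following property for every nonexpansive $T$. If $x\in Z_T(\eta_Y\varepsilon)$, $\rho=\operatorname{dist}(x,Y)>0$, and $T$ fixes all points of $Y$ within $\rho/\eta_Y$ of $x$, then some $x'\in Z_T(\varepsilon)$ satisfies
$$\|x'-x\|\le5\rho,\qquad\operatorname{dist}(x',Y)\ge2\rho.$$

If not, take counterexamples with $\eta_Y=n^{-2}$, normalized so that $\|x_n\|=\operatorname{dist}(x_n,Y)=1$. As in Lemma 2.1, a subsequence of the resolvents $S_n$ converges to a nonexpansive mapping. This mapping fixes $Y$ and a point outside $Y$.

In the chain of Proposition 2.1 we then have $Y_0\supseteq Y$. Equality would make $Y$ a hyperplane of $Y_1$. So there is $q\in Y_0$ with $\|q\|=\operatorname{dist}(q,Y)=3$. For large $n$, the point $x'=S_nq$ has the required properties, which proves the claim.

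Choose $R>0$ such that $F$ contains all points of $Y$ of norm at most $3R$, and put $\rho_0=\eta_YR/10$. Since $F\subseteq Y$, the residual has a positive minimum $\varepsilon_0$ on the compact set
$$\{x:\|x\|\le2R,\ \operatorname{dist}(x,Y)\ge\rho_0\}.$$

Start from a point $x$ with $\|x\|\le R$ and $0<\rho=\operatorname{dist}(x,Y)<\rho_0$. Apply the claim repeatedly until the distance to $Y$ is at least $\rho_0$. The distances at least double, so the total displacement is at most $10\rho_0\le R$, and every application is legitimate. There are $k\le1+\log_2(\rho_0/\rho)$ steps, and $\varepsilon_0\le\eta_Y^{-k}\|x-Tx\|$. Since $\operatorname{dist}(x,F)=\rho$, the result follows with $\eta_Y^{\sigma_Y}=\frac12$. $\square$

## 3 Iterative Methods and Length Estimates

Fix an admissible problem. By [6, Proposition 4.2.1], $A$ is Lipschitz, and for $\theta\in(0,1)$ the mapping $I-\theta A$ is a contraction with constant $1-\nu\theta$, where $\nu=1-\sqrt{(1-\delta)/\zeta}$. For $t\in[0,1)$, put
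$$W_{t,\theta}=tG+(1-t)\Pi_C(I-\theta A)G,\qquad\omega=(1-t)\theta.$$
This is a contraction with constant $1-\nu\omega$. Denote its fixed point by $x(t,\theta)$. Since $\|W_{t,\theta}\bar x-\bar x\|\le\omega\|A\bar x\|$, we have $\|x(t,\theta)-\bar x\|\le\|A\bar x\|/\nu$.

Let $D$ be a closed ball centered at $\bar x$ that contains all these points, and also $\Omega$ if $\Omega$ is bounded. Then $G$ maps $C\cap D$ into itself. Let $M\ge1$ bound $\|Ax\|$ on $C\cap D$.

**Algorithm 3.1** ([6]). Choose $\theta_t\in(0,1)$ with $\theta_t\to0$ as $t\to0^+$, and set $x_t=x(t,\theta_t)$. We write $\omega_t=(1-t)\theta_t$.

By [6, Theorem 4.3.1], $x_t\to\bar x$ as $t\to0^+$. The next lemma compares two points of the net.

**Lemma 3.1.** *Fix $t_*<1$. Let $x=x(t,\theta)$ and $x'=x(t',\theta')$, where $t,t'\le t_*$ and $\omega'=(1-t')\theta'\le\omega$. Then, for $q\in\Omega\cap D$:*

*(a) $\|x-Gx\|\le M\omega$;*

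*(b) $\langle Ax,j(x-q)\rangle\le K\omega$;*

*(c) $\delta\|x-x'\|^2+(1-\omega'/\omega)\langle Ax',j(x-x')\rangle\le K\omega$;*

*(d) $\|x-x'\|\le K\bigl(|t-t'|+\log(\omega/\omega')\bigr)$.*

**Proof.** Put $y=Gx$ and $z=\Pi_C(y-\theta Ay)$. Then $\|z-y\|\le M\theta$ and $x-y=(1-t)(z-y)$. This gives (a), and also $\|x-z\|\le K\omega$.

A sunny nonexpansive retraction satisfies $\langle u-\Pi_Cu,j(\xi-\Pi_Cu)\rangle\le0$ for all $\xi\in C$ [5]. Taking $u=y-\theta Ay$ and multiplying by $1-t$, we obtain
$$\langle x-y+\omega Ay,\ j(z-\xi)\rangle\le0.$$
The first entry has norm at most $2M\omega$. Since $j$ and $A$ are Lipschitz, replacing $z$ by $x$ and $Ay$ by $Ax$ yields
$$\langle x-Gx+\omega Ax,\ j(x-\xi)\rangle\le K\omega^2,\qquad\forall\xi\in C\cap D. \tag{3.1}$$

The mapping $I-G$ is accretive, so $\xi=q$ gives (b). Next, add (3.1) for $x$ with $\xi=x'$ to (3.1) for $x'$ with $\xi=x$. Accretivity gives
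$$\langle\omega Ax-\omega'Ax',\ j(x-x')\rangle\le K\omega^2.$$
Dividing by $\omega$ and using the strong accretivity of $A$ proves (c).

Finally, for $\xi\in C\cap D$,
$$\|W_{t,\theta}\xi-W_{t',\theta'}\xi\|\le M\bigl(\theta|t-t'|+|\theta-\theta'|\bigr)\le K\bigl(\omega|t-t'|+\omega-\omega'\bigr). \tag{3.2}$$
At $\xi=x'$, the left side is at least $\nu\omega\|x-x'\|$. Since $1-\omega'/\omega\le\log(\omega/\omega')$, (d) follows. $\square$

Our main estimate says that a later iterate lies almost metrically between an earlier iterate and any solution.

**Theorem 3.1.** *Suppose that $X$ has no 1-complemented plane and that $\Omega$ is bounded. Put $c=\sigma/3$, a number depending only on $X$. For $x,x'$ as in Lemma 3.1,*
$$\|x-x'\|+\|x'-q\|\le\|x-q\|+K\omega^{c},\qquad\forall q\in\Omega. \tag{3.3}$$
*If $\omega_t$ is nondecreasing on $(0,\frac12]$, then Algorithm 3.1 has the following properties.*

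*(a) For every decreasing sequence $\{t_k\}$ in $(0,\frac12]$,*
$$\sum_{k\ge n}\|x_{t_{k+1}}-x_{t_k}\|\le\|x_{t_n}-\bar x\|+K\sum_{k\ge n}\omega_{t_k}^{c}.$$
*In particular, $\{x_{t_k}\}$ has finite length if $\omega_{t_k}$ decreases geometrically.*

*(b) For $\rho\in(0,\frac12]$, any monotone list of parameters in $(0,\frac12]$ gives at most $K\rho^{-1}\log(1/\rho)$ increments of norm at least $\rho$. The net $\{x_t\}_{0<t\le1/2}$ has finite $r$-variation for every $r>1$.*

**Proof.** The mapping $T=G\Pi_C$ is nonexpansive on $X$ and has fixed point set $\Omega$. By Lemma 3.1(a), the points $x,x',q$ lie in $D\cap Z_T(M\omega)$. Put
$$u=x-x',\qquad v=q-x',\qquad m=\min\{\|u\|,\|v\|\}.$$
Proposition 2.2 gives a unit functional $f=jw$ such that
$$\|u\|\le|f(u)|+e,\qquad\|v\|\le|f(v)|+e,\qquad e=K\omega^\sigma.$$
If $f(u)f(v)\le0$, then $\|u\|+\|v\|\le|f(u-v)|+2e\le\|x-q\|+2e$, and (3.3) holds.

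Otherwise $m>0$, and we may assume that $f(u),f(v)>0$. Let $\hat u=u/\|u\|$ and $\hat v=v/\|v\|$. Both $f(\hat u)$ and $f(\hat v)$ are at least $1-e/m$, so (2.1) gives
$$\|j\hat u-j\hat v\|\le2\sqrt{2Le/m}.$$
Lemma 3.1(b), applied to $x'$, gives $-\langle Ax',j\hat v\rangle\le K\omega/m$. Hence
$$-\langle Ax',j\hat u\rangle\le K\omega/m+K\sqrt{e/m}.$$
Dividing Lemma 3.1(c) by $\|u\|$, we now get
$$\delta m\le\delta\|u\|\le K\omega/m+K\sqrt{e/m}.$$
Thus $m\le K(\omega^{1/2}+e^{1/3})\le K\omega^c$. Since $\|u\|+\|v\|-\|u-v\|\le2m$, this proves (3.3).

Part (a) follows by summing (3.3) with $q=\bar x$.

For (b), take $K\ge1$ in (3.3) and define $\omega_*$ by $K\omega_*^c=\rho/4$. Order the list by decreasing $t$, and call an increment large if its norm is at least $\rho$.

By Lemma 3.1(d), the part of the list with $\omega_t>\omega_*$ has length at most $K\log(1/\rho)$. It therefore contains at most $K\rho^{-1}\log(1/\rho)$ large increments.

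In the remaining part, (3.3) shows that each large increment lowers the distance to $\bar x$ by at least $3\rho/4$. It also shows that this distance rises by at most $\rho/4$ between the end of one large increment and the start of the next. So this part contains at most $K/\rho$ large increments. At most one further increment joins the two parts, and the count follows.

The increments with norms in $[2^{-k-1},2^{-k})$ thus contribute at most $K(k+1)2^{-k(r-1)}$ to the $r$-variation. This is summable for $r>1$. Increments of norm at least one are bounded in size and number. $\square$

We turn to the explicit method.

**Algorithm 3.2** ([6]). Fix $a\in(0,1)$, $b>0$ and $g\ge0$ with $b+g<1$. Put $\alpha_n=(n+2)^{-a}$. Starting from $z_0\in C$, set
$$z_{n+1}=bz_n+gGz_n+(1-b-g)\Pi_C(I-\alpha_nA)Gz_n.$$

This is the explicit scheme of [6] with constant weights. By [6, Theorem 4.3.2], $z_n\to\bar x$.

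**Theorem 3.2.** *Suppose that $X$ has no 1-complemented plane and that $\Omega$ is bounded. Put $c'=\min\{ac,1-a\}$. Then*
$$\|z_n-z_m\|+\|z_m-\bar x\|\le\|z_n-\bar x\|+Kn^{-c'},\qquad m\ge n\ge1. \tag{3.4}$$
*The subsequence $\{z_{2^k}\}$ has finite length, and the whole sequence has finite $r$-variation for every $r>1$.*

**Proof.** Enlarge $D$ to contain the sequence, and put $t=g/(1-b)$. Then $z_{n+1}=V_nz_n$, where $V_n=bI+(1-b)W_{t,\alpha_n}$. This mapping has fixed point $x(t,\alpha_n)$ and contraction constant $1-\nu'\alpha_n$, with $\nu'=(1-b-g)\nu$.

By (3.2), the steps $s_n=\|z_{n+1}-z_n\|$ satisfy
$$s_n\le(1-\nu'\alpha_n)s_{n-1}+K_1\alpha_n/n$$
for some $K_1$. For large $n$ we have $\nu'n\alpha_n\ge2$. For such $n$ and any $K_2\ge2K_1/\nu'$, the bound $s_{n-1}\le K_2/(n-1)$ implies $s_n\le K_2/n$. By induction,
$$s_n\le\frac Kn,\qquad\|z_n-x(t,\alpha_n)\|\le\frac{s_n}{\nu'\alpha_n}\le Kn^{a-1}. \tag{3.5}$$
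These two estimates hold for every admissible problem.

Now (3.4) follows from (3.3) and (3.5). Summing it along $n=2^k$ gives finite length. For the $r$-variation, repeat the count in Theorem 3.1(b), splitting at the first index with $Kn^{-c'}\le\rho/4$. The part before this index has length at most $K\log(1/\rho)$ by (3.5), and (3.4) controls the rest. $\square$

We next prove the converse. The idea of producing oscillation with nested convex sets comes from the Euclidean examples of [14, 3].

**Theorem 3.3.** *Suppose that $X$ has a 1-complemented plane $E$. Fix the parameters of Algorithms 3.1 and 3.2, and a sequence $t_n\downarrow0$. There is an admissible problem with $C=E$, $A=I$, $B_2=0$ and bounded $\Omega$ for which $\{x_{t_n}\}$ and $\{z_n\}$, with $z_0=0$, both have infinite $r$-variation for every $r\in[1,2)$.*

**Proof.** Take for $\Pi_C$ the norm-one projection onto $E$, and fix a determinant form on $E$. For a unit vector $w\in E$, define $f_w\in E^*$ and $v_w\in E$ by
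$$f_w(x)=\det(w,x),\qquad\det(x,v_w)=\langle x,jw\rangle\quad(x\in E).$$
Then $\langle v_w,jw\rangle=0$ and $f_w(v_{w'})=\langle w,jw'\rangle$. In particular, $f_w(v_w)=1$.

*Step 1: operators vanishing on half-planes.* The map $w\mapsto v_w$ is Lipschitz and nonconstant on the unit circle of $E$, which is a $C^1$ curve. So it has a nonzero derivative on a set of positive measure. Call the points of this set good. We claim that each good $w$ has a constant $c_w>0$ with
$$f_w(x)\langle v_w,jx\rangle\ge c_wf_w(x)^2,\qquad\forall x\in E. \tag{3.6}$$

Write $x=s_1w+s_2v_w$, so that $s_2=f_w(x)$. The function $s_2\mapsto\frac12\|x\|^2$ is strictly convex, and its derivative $\langle v_w,jx\rangle$ vanishes at $s_2=0$. Hence, for unit vectors $x\ne\pm w$, the ratio
$$\frac{\langle v_w,jx\rangle}{f_w(x)}=\frac{\det(v_w,v_x)}{\det(w,x)}$$
is positive.

Parametrize the circle near $w$ by $x=w+sv_w+o(s)$. Then $v_x=v_w+sh+o(s)$ with $h\ne0$. Since $\det(w,v_x)=\langle w,jx\rangle$ is maximal at $s=0$, the vector $h$ is parallel to $w$. The ratio therefore tends to $\det(v_w,h)\ne0$. By symmetry, it extends to a positive continuous function on the circle, which proves (3.6).

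If $\psi:\mathbb R\to\mathbb R$ is nondecreasing and 1-Lipschitz, (3.6) shows that $x\mapsto\psi(f_w(x))v_w$ is inverse-strongly accretive. After scaling, every closed half-plane bounded by a line parallel to a good $w$ is thus the zero set of a 1-inverse-strongly accretive self-mapping of $E$.

Such mappings $R_k$ can be added. Suppose that they have a common zero $p$, and that $c_k>0$ satisfy $\sum c_k\le1/\alpha$. By the Cauchy–Schwarz inequality, $\sum c_kR_k$ is $\alpha$-inverse-strongly accretive. Pairing its value at $x$ with $j(x-p)$ shows that its zeros are exactly the common zeros of the $R_k$.

*Step 2: a zigzag.* Choose a good point $w_*$ that is a limit of other good points $w^{(i)}$. Passing to a subsequence, we may assume that $d_i=\|w^{(i)}-w_*\|$ decreases and that
$$d_i\le2^{-i},\qquad 2Ld_1^2\le\tfrac12,\qquad\|v_{w^{(i)}}-v_{w_*}\|\ge c_*d_i$$
for some $c_*>0$.

Form a sequence $w_1,w_2,\dots$ whose $i$-th block repeats the pair $(w_*,w^{(i)})$ exactly $\lceil(id_i)^{-2}\rceil$ times. Put $e_k=d_i$ when $k$ is in the $i$-th block. Then
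$$\sum_ke_k^2<\infty,\qquad\sum_{k\text{ odd}}e_k^r=\infty\quad(r<2).$$
Define
$$\rho_1=1,\qquad\rho_{k+1}=\frac{\rho_k}{1-2Le_k^2},\qquad p_k=\rho_kv_{w_k},\qquad H_k=\{x\in E:f_{w_k}(x)\ge\rho_k\}.$$
The sequence $\{p_k\}$ converges to a point $p$. For odd $k$ we have $\|p_{k+1}-p_k\|\ge c_*e_k-Ke_k^2$, so
$$\sum_k\|p_{k+1}-p_k\|^r=\infty\qquad(1\le r<2). \tag{3.7}$$

For $l>k$ we have $\|w_k-w_l\|\le2e_k$, and (2.1) gives
$$f_{w_k}(p_l)=\rho_l\langle w_k,jw_l\rangle\ge\rho_{k+1}(1-2Le_k^2)=\rho_k.$$
Thus $H_k$ contains $p_k,p_{k+1},\dots$ and $p$. Moreover, $\langle v_{w_k},jx\rangle$ has the sign of $f_{w_k}(x)$, so
$$\langle p_k,j(p_k-q)\rangle\le0,\qquad\forall q\in H_k. \tag{3.8}$$

*Step 3: the operator.* Let $H_0$ be a parallelogram containing all $p_k$, with sides in two good directions. By Step 1, each $H_k$, $k\ge0$, is the zero set of a 1-inverse-strongly accretive mapping $R_k$. In particular, $\|R_kx\|\le\|x-p\|$. Fix $\alpha,\beta,\lambda,\mu$ as in Section 1. We take $B_1=\sum_{k\ge0}c_kR_k$, choosing $c_k>0$ inductively with $\sum c_k<1/\alpha$.

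Suppose that $c_0,\dots,c_k$ have been chosen, where $k\ge1$. For the partial sum, the fixed point set is $H_0\cap\dots\cap H_k$. By (3.8), the corresponding solution of (1.3) is $p_k$. Both algorithms for the partial sum converge to $p_k$, so at some index $n_k>n_{k-1}$ both iterates are within $2^{-k}$ of it.

The remaining terms change $Gx$ by at most $\lambda\|x-p\|\sum_{l>k}c_l$. The implicit iterate at index $n_k$ is the fixed point of a contraction with a fixed constant, and the explicit iterate results from finitely many steps. Hence both change by less than $2^{-k}$ if $\sum_{l>k}c_l$ is small enough. We impose this restriction on all later choices.

For the resulting $B_1$, both $x_{t_{n_k}}$ and $z_{n_k}$ are within $2^{1-k}$ of $p_k$, and $p\in\Omega\subseteq H_0$. The conclusion follows from (3.7). $\square$

Theorems 3.1–3.3 together give the characterization.

**Corollary 3.1.** *Let $X$ be finite-dimensional, strictly convex and 2-uniformly smooth. Take $\theta_t=t$ in Algorithm 3.1, and fix $a,b,g$ in Algorithm 3.2. Each of the following statements holds for all admissible problems with bounded $\Omega$, and all starting points, if and only if $X$ has no 1-complemented plane.*

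*(i) The sequence $\{x_{2^{-n}}\}_{n\ge1}$ has finite length.*

*(ii) The net $\{x_t\}_{0<t\le1/2}$ has finite $r$-variation for every $r>1$.*

*(iii) The sequence $\{z_n\}$ has finite $r$-variation for every $r>1$.*

*(iv) At least one of the paths in (ii) and (iii) has finite $r$-variation for some $r\in[1,2)$.*

We also obtain rates of convergence under a condition on the solution set alone. It allows both unbounded $\Omega$ and 1-complemented planes.

**Corollary 3.2.** *Consider an admissible problem for which $\bar x$ is a relative interior point of $\Omega$. Suppose that $Y=\operatorname{span}(\Omega-\Omega)$ is not a hyperplane of any 1-complemented subspace. Then, as $t\to0^+$ and $n\to\infty$,*
$$\|x_t-\bar x\|=O\bigl(\omega_t^{\sigma_Y/2}\bigr),\qquad\|z_n-\bar x\|=O\bigl(n^{-a\sigma_Y/2}+n^{a-1}\bigr).$$

**Proof.** Let $x=x(t,\theta)$ be near $\bar x$, and let $q\in\Omega$ be nearest to $x$. Strong accretivity, Lemma 3.1(b) and (1.3) give
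$$\delta\|x-\bar x\|^2\le K\omega+\langle A\bar x,j(\bar x-x)\rangle\le K\omega+L\|A\bar x\|\,\|x-q\|.$$
By Proposition 2.3 for $G\Pi_C$ and Lemma 3.1(a), $\|x-q\|\le K\omega^{\sigma_Y}$. This proves the first estimate, and (3.5) gives the second. $\square$

We finish with examples of both geometric hypotheses. If $P$ is a projection of norm one, smoothness gives
$$P^*jy=jy,\qquad\forall y\in PX. \tag{3.9}$$

**Example 3.1.** This example follows an idea of Bohnenblust [2]. Let $p>2$ not be an even integer, let $d\ge3$, and let $N\ge5d$. For almost every choice of linear forms $\ell_1,\dots,\ell_N$ on $\mathbb R^d$, the norm
$$\|x\|=\Bigl(\sum_i|\ell_i(x)|^p\Bigr)^{1/p}$$
has no 1-complemented plane.

Indeed, we may assume that any $d$ of the forms are independent. Suppose that $P$ is a norm-one projection onto a plane $E$, and take $0\ne v\in\ker P$. By (3.9),
$$\sum_i\ell_i(v)\,|\ell_i(y)|^{p-2}\ell_i(y)=0,\qquad\forall y\in E.$$
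The function $|s|^{p-2}s$ is not $C^\infty$ at zero. Hence $\ell_i(v)=0$ whenever $\ell_i|_E$ is nonzero and not proportional to another nonzero restriction. There are at most $d-1$ such indices.

Keep one representative from each proportionality class of nonzero restrictions. At least $(N-d+1)/2>2d$ forms remain, and each restricts to a multiple of a representative. Given $E$ and the representatives, each remaining form is confined to finitely many hyperplanes. Since planes depend on only $2(d-2)$ parameters, the exceptional choices form a null set.

**Example 3.2.** Let $X=\ell_p^n(\ell_2^m)$ with $p>2$ and $m,n\ge2$, and let $Y=\{(z,\dots,z):z\in\mathbb R^m\}$ be the consensus subspace. Then Corollary 3.2 applies to every admissible problem with $\Omega=Y$.

To see this, suppose that $Y'=Y\oplus\mathbb Rv$ is 1-complemented, where $v\ne0$. We may assume that $\sum_iv_i=0$. By (3.9), the vectors $(|x_i|^{p-2}x_i)_i$, $x\in Y'$, span a space of dimension at most $m+1$. This space contains all constant tuples. Differentiating at $(z,\dots,z)$ with $|z|=1$ shows that it also contains
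$$\bigl(v_i+(p-2)(z\cdot v_i)z\bigr)_i.$$
These tuples have sum zero, so they lie on one line. But if $v_i\ne0$, their $i$-th components for $z\perp v_i$ and for $z$ at angle $\pi/4$ to $v_i$ are linearly independent. This is a contradiction.

**Remark 3.1.** In a space without 1-complemented planes, Proposition 2.1 shows that a bounded $\Omega$ is a point or a segment. It also restricts the possible sets $C$, although $C=X$ is always allowed. Convergence can still be slower than every power of $\omega_t$, because scalar problems can be placed on a line. Thus Theorem 3.1 does not follow from a rate of convergence.

The exponents $\sigma$ and $\sigma_Y$ come from compactness and are not explicit. We do not claim finite length for the whole net or the whole explicit sequence. Nor do our proofs extend to infinite dimensions, where convergence of the classical implicit path is Reich's theorem [11].
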